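\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{asm}[theorem]{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\Norm}[1]{\|#1\|_2}

\title{A Short Convergence Proof for Stochastic Primal-Dual\\ Double Block-Coordinate Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

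\begin{document}
\maketitle

\begin{abstract}
Two-way partial AUC (TPAUC) evaluates a classifier on the part of the ROC curve where both error rates are small. Zhou, Wang, Thai and Yang optimize it with two stochastic primal-dual double block-coordinate methods, STACO1 and STACO2. For $n$ blocks and batch sizes $S$ and $B$, they prove complexities $O(n/(S\epsilon^2))$ in the convex case and $O(n/(BS\epsilon^6))$ in the weakly convex case. Their proof uses four virtual sequences and a separate long primal-dual gap estimate for each case. We give a short, self-contained proof of both theorems, for the same algorithms and with the same dependence on the batch sizes and noise levels. The proof reads each dual coordinate as a bounded running sum of residuals. One scalar second-moment identity then controls the dual variable, and what remains is the usual estimate for stochastic subgradient descent.
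\end{abstract}

\section{Introduction}

On imbalanced data, a classifier is often useful only at thresholds with a high true positive rate and a low false positive rate. The area under this part of the ROC curve is the two-way partial AUC (TPAUC). \citet{zhu2022} wrote its surrogate loss as a non-smooth compositional problem whose min-max form has one primal and one dual scalar for each of the $n$ positive examples. For large $n$, an iteration can afford to touch only a few of these scalars.

The algorithms STACO1 and STACO2 of \citet{zhou2025} update $S$ sampled coordinates on each side, using mini-batches of $B$ negative examples. The main results of that paper, Theorems 4.3 and 4.5, bound their complexity for convex and weakly convex problems.

The obstacle in the analysis is a dependence. To turn a primal-dual gap into an objective gap, one compares the dual iterates with the best response to the output, and this response depends on every sample. Moreover, the dual gradients are values of the inner functions, which need not be bounded. Following \citet{wang2025}, Zhou et al.\ handle the dependence with auxiliary ``ghost'' recursions. In the weakly convex case they repeat the estimate, after moving part of the proximal term into the inner functions with iterate-dependent weights.

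Our starting point is the optimality condition of the dual step. It says that the new dual value is an exact subgradient of the outer function at a certain point $z_k$. The residuals between the inner values and the points $z_k$ sum to a multiple of the displacement of the dual coordinate, plus a martingale. The best response enters only as a bounded factor in front of this sum, so its dependence on the samples does no harm. Table~\ref{tab:comp} compares the two proofs.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of the convex and non-convex theorems.}
\label{tab:comp}
\small
\begin{tabular}{lll}
\toprule
 & \citet{zhou2025} & This paper\\
\midrule
Full-coordinate virtual updates & two ($\bar\by,\bar\bs$) & one ($v_k$, their $\bar\by_{k+1}$)\\
Dependence on the samples & two ghost recursions & variance of a scalar martingale\\
Descent lemmas & two, with 9 and 11 labeled terms & one, for both cases\\
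Auxiliary constants to balance & six & none\\
Imported estimates & \citet{wang2025}; \citet{juditsky2011} & none\\
Outer loop & bounds distance to the proximal point & telescopes the objective directly\\
\bottomrule
\end{tabular}
\end{table}

This paper contributes the following.
\begin{itemize}
\item A one-dimensional bound for the dual update (Lemma~\ref{lem:dual}). It uses neither the size of the inner functions nor how fast they change along the iterates.
\item A single descent lemma (Lemma~\ref{lem:descent}) from which both theorems follow in a few lines, with explicit constants and over the full range $\gamma\le 1/(2C_f\rho)$ of the proximal parameter.
\end{itemize}
The algorithms and rates are due to Zhou et al. Our contribution is the proof.

\section{Related Work}

\textbf{Two-way Partial AUC (TPAUC).} In the non-convex setting, the exact TPAUC surrogate was optimized by \citet{zhu2022} with complexity $O(n/\epsilon^6)$ and by \citet{hu2023} with complexity $O(n/(\sqrt BS\epsilon^6))$. \citet{zhou2025} improved the leading term to $O(n/(BS\epsilon^6))$ and also treated the convex case. We know of no other proof of their two theorems.

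\textbf{Compositional Optimization.} The closest earlier analysis is that of ALEXR \citep{wang2025}, which has block-coordinate updates on the dual side only. It also relies on several virtual sequences, and its Lemma 9 is an input to the proof of Zhou et al. \citet{chen2025} reach $\tilde O(\epsilon^{-5})$ with different algorithms, either for smooth inner functions or for a smoothed objective.

\textbf{Min-Max Optimization.} Ghost iterates come from \citet{nemirovski2009} and \citet{juditsky2011}. \citet{alacaoglu2022} explain why coordinate methods need a bound on the expected maximum of the gap, rather than on the maximum of its expectation. We borrow two classical ideas instead. The first is that a proximal step on a conjugate function is a multiplier step with a primal slack variable \citep{rockafellar1976,chambolle2011}; see \citet{gao2016} and \citet{boob2024} for randomized and stochastic multiplier methods. The second is that a multiplier, or virtual queue, records the accumulated residual and can be studied through the drift of its square \citep[e.g.,][]{yu2017}. Lemma~\ref{lem:dual} combines these ideas for a multiplier that is updated only at random times. Our primal estimate is the standard one for stochastic and block subgradient methods \citep{nemirovski2009,dang2015}. The outer loop is the proximally guided scheme of \citet{davisgrimmer2019} and \citet{rafique2022}.

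\subsection{Notations and Definitions}

We write $\Pi_{\mathcal A}$ for the Euclidean projection onto a closed convex set $\mathcal A$, and $f^*$ for the convex conjugate of $f$. For a primal point $\bx=(\bu,\bs)$ with $\bs=(s^{(1)},\dots,s^{(n)})\in\R^n$, let
\[
\bx^{(i)}=(\bu,s^{(i)}),\qquad
\|\bx\|^2=\frac1n\sum_{i=1}^n\Norm{\bx^{(i)}}^2=\Norm{\bu}^2+\frac1n\Norm{\bs}^2 .
\]
A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\Norm{\cdot}^2$ is convex. Its subgradients $G\in\partial g(a)$ are the vectors with $g(b)\ge g(a)+\inner{G}{b-a}-\frac\rho2\Norm{b-a}^2$ for all $b$ in its domain.

\section{Primal-Dual Double Block-Coordinate Algorithms}

The theorems of \citet{zhou2025} concern the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\cU\times\cS}F(\bx)=\frac1n\sum_{i=1}^nf_i\big(g_i(\bx^{(i)})\big),\qquad
g_i(\cdot)=\E_{\zeta\sim\mathbb P_i}\,g_i(\cdot\,;\zeta),
\end{equation}
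where $\cU$ and $\cS=\cS_1\times\dots\times\cS_n\subset\R^n$ are closed and convex, and each $f_i:\R\to\R$ is convex. Let $\cY_i$ be the closure of the domain of $f_i^*$. The min-max form comes from $f_i(z)=\max_{y\in\cY_i}\{yz-f_i^*(y)\}$.

For TPAUC, $\bu$ is the model, $s^{(i)}$ is the loss threshold of the $i$-th positive example, and $f_i$ is a hinge. That objective has one more scalar $s'$, which Zhou et al.\ omit from their theorems. We return to it after the proof of Lemma~\ref{lem:descent}.

\subsection{Algorithms}

Both algorithms are built from one routine, which we call a \emph{stage}. A stage has step sizes $\alpha,\beta,\eta>0$, a proximal weight $\mu\ge0$ and a length $K$. It starts from $\bx_0\in\cU\times\cS$ and $\by_0\in\prod_i\cY_i$.

Step $k$ draws a uniformly random set $\cI_k\subset[n]$ of size $S$. For each $i$, it also draws two mini-batches $\cB_k^{(i)}$ and $\tilde\cB_k^{(i)}$, each consisting of $B$ independent samples from $\mathbb P_i$. The set $\cI_k$, the family $(\cB_k^{(i)})_i$, the family $(\tilde\cB_k^{(i)})_i$ and the past are mutually independent. Within a family, different indices may share their samples, as they do for TPAUC.

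Let $\hat g_k^{(i)}$ be the average of $g_i(\bx_k^{(i)};\zeta)$ over $\cB_k^{(i)}$. Let $(\hat G_{k,1}^{(i)},\hat G_{k,2}^{(i)})$ be the average over $\tilde\cB_k^{(i)}$ of the stochastic subgradients of $g_i$ at $\bx_k^{(i)}$, split into its $\bu$ and $s^{(i)}$ parts. Put
\begin{equation}\label{eq:v}
v_k^{(i)}=\argmax_{y\in\cY_i}\Big\{y\,\hat g_k^{(i)}-f_i^*(y)-\frac1{2\alpha}\big(y-y_k^{(i)}\big)^2\Big\}.
\end{equation}
Coordinates outside $\cI_k$ stay unchanged, and the other variables are updated by
\begin{align}
y_{k+1}^{(i)}&=v_k^{(i)}, && i\in\cI_k,\label{eq:y}\\
s_{k+1}^{(i)}&=\Pi_{\cS_i}\Big[s_k^{(i)}-\beta\Big(v_k^{(i)}\hat G_{k,2}^{(i)}+\mu\big(s_k^{(i)}-s_0^{(i)}\big)\Big)\Big], && i\in\cI_k,\label{eq:s}\\
\bu_{k+1}&=\Pi_{\cU}\Big[\bu_k-\eta\Big(\frac1S\sum_{i\in\cI_k}v_k^{(i)}\hat G_{k,1}^{(i)}+\mu(\bu_k-\bu_0)\Big)\Big].\label{eq:u}
\end{align}
Quantities with $i\notin\cI_k$ serve only the analysis and are never computed. The stage returns $\bar\bx=\frac1K\sum_{k=1}^K\bx_k$.

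\textbf{STACO1} is one stage with $\mu=0$ and length $K=T$.

\textbf{STACO2} runs $T$ stages with $\mu=1/\gamma$. Stage $t=0,\dots,T-1$ starts from $\bx^t$ and any feasible dual point, and its output is $\bx^{t+1}$.

These are Algorithms 3 and 4 of \citet{zhou2025}, in the form analyzed there. Their listings show an extra average over $i$ in the update of $s^{(i)}$. We use the coordinate-wise update of their main text and proofs, with the projections that their proofs use.

\section{Analysis}

This section states the two theorems with explicit parameters. As in \citet{zhou2025}, the $O(\cdot)$ notation refers to small $\epsilon$. It treats as constants the initial distances $\Norm{\bu^*-\bu_0}^2$ and $\Norm{\bs^*-\bs_0}^2/n$, the squared dual diameter divided by $n$, the initial objective gap, and $\gamma$.

\subsection{Assumptions}

\begin{asm}\label{asm:lip}
Each $f_i$ is convex, non-decreasing and $C_f$-Lipschitz. Each $g_i$ is $C_g$-Lipschitz in $\bu$ and in $s^{(i)}$.
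\end{asm}

\begin{asm}\label{asm:var}
At every feasible point, $g_i(\bx^{(i)};\zeta)$ has variance at most $\sigma_0^2$. The stochastic subgradient has mean $(G_1,G_2)\in\partial g_i(\bx^{(i)})$ with $\Norm{G_1},|G_2|\le C_g$, and its two parts have variances at most $\sigma_1^2$ and $\sigma_2^2$.
\end{asm}

These are Assumptions 4.1 and 4.2 of \citet{zhou2025}, with the conventions of their proof written out. That proof uses joint subgradients bounded by $C_g$. It also uses the monotonicity of $f_i$, through the sign of the dual variable in Lemma C.4 and by name in the proof of Lemma C.5. Monotonicity holds for TPAUC, and the convex theorem is false without it: for $f(z)=-z$ and $g(u)=u^2$ on $[-1,1]$, the method never leaves the maximizer $u_0=0$. We do not need their constant $\delta^2$, which bounds the variance across blocks.

Assumption~\ref{asm:lip} makes $\cY_i$ a subinterval of $[0,C_f]$. Let $D_i$ be its length, and set
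\[
D^2=\sum_{i=1}^nD_i^2\le nC_f^2,\qquad M_j^2=C_f^2\Big(C_g^2+\frac{\sigma_j^2}B\Big)\quad(j=1,2).
\]
In the notation of Zhou et al., $D^2\le 2D_{\cY}^2$. We take $\sigma_0>0$; when function values are exact, it may be chosen arbitrarily small. Both theorems use the step sizes
\begin{equation}\label{eq:steps}
\eta=\min\Big\{\frac{\tau}{3M_1^2},\frac1\mu\Big\},\qquad
\beta=\min\Big\{\frac{\tau}{3M_2^2},\frac1\mu\Big\},\qquad
\alpha=\frac{B\tau}{\sigma_0^2},
\end{equation}
where $\tau>0$ is a tolerance and $1/0=\infty$.

\subsection{Convex Case}

\begin{theorem}\label{thm:cvx}
Let Assumptions~\ref{asm:lip} and~\ref{asm:var} hold, let every $g_i$ be convex, and let $\bx^*=(\bu^*,\bs^*)$ minimize $F$. Run STACO1 with the step sizes \eqref{eq:steps} for $\tau=\epsilon/6$. Then $\E F(\bar\bx)-F(\bx^*)\le\epsilon$ whenever
\begin{equation}\label{eq:T}
T\ge\frac{108}{\epsilon^2}\max\Big\{M_1^2\Norm{\bu^*-\bu_0}^2,\ \frac{M_2^2\Norm{\bs^*-\bs_0}^2}{S},\ \frac{D^2\sigma_0^2}{BS}\Big\}.
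\end{equation}
The iteration complexity is therefore
\[
O\Big(\frac{nC_f^2C_g^2}{S\epsilon^2}+\frac{C_f^2\sigma_1^2}{B\epsilon^2}+\frac{nC_f^2\sigma_2^2}{BS\epsilon^2}+\frac{n\sigma_0^2}{BS\epsilon^2}\Big).
\]
\end{theorem}

\textbf{Remark.} See Appendix~\ref{app:cvx} for the proof. Here $\eta,\beta=O(\epsilon)$ and $\alpha=O(B\epsilon)$, so this is Theorem 4.3 of \citet{zhou2025}. Their bound has one more term, $\delta^2/(S\epsilon^2)$, which is dominated by the first.

\subsection{Non-convex Case}

\begin{asm}\label{asm:wc}
Each $g_i$ is $\rho$-weakly convex on $\cU\times\cS_i$.
\end{asm}

For $0<\gamma\le1/(2C_f\rho)$, stationarity is measured through the Moreau envelope
\begin{equation}\label{eq:moreau}
\Phi_\gamma(\bx)=\min_{\bx'\in\cU\times\cS}\Big\{F(\bx')+\frac1{2\gamma}\|\bx'-\bx\|^2\Big\}.
\end{equation}
We check in Appendix~\ref{app:ncvx} that $F+\frac{C_f\rho}2\|\cdot\|^2$ is convex, so the minimizer $\bx^\dagger=(\bu^\dagger,\bs^\dagger)$ is unique. For a closed proper $\kappa$-weakly convex function and $\gamma<1/\kappa$, the Euclidean Moreau envelope is differentiable, and its gradient at $a$ is $(a-a^\dagger)/\gamma$, where $a^\dagger$ is the proximal point \citep[Lemma 2.2]{davis2019}. After rescaling $\bs$ by $n^{-1/2}$, this gives
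\begin{equation}\label{eq:grad}
\nabla\Phi_\gamma(\bx)=\frac1\gamma\Big(\bu-\bu^\dagger,\ \frac{\bs-\bs^\dagger}n\Big),
\qquad\text{so}\qquad
\Norm{\nabla\Phi_\gamma(\bx)}\le\frac1\gamma\|\bx-\bx^\dagger\|.
\end{equation}

\begin{theorem}\label{thm:ncvx}
Let Assumptions~\ref{asm:lip}, \ref{asm:var} and~\ref{asm:wc} hold, let $0<\gamma\le1/(2C_f\rho)$, and let $\Delta>0$ be a finite upper bound on $F(\bx^0)-\inf F$. Run STACO2 with the step sizes \eqref{eq:steps} for $\tau=\gamma\epsilon^2/64$, and with
\begin{equation}\label{eq:K}
K=\Big\lceil\max\Big\{\frac{3D^2\sigma_0^2}{2BS\tau^2},\ \frac{8\gamma}\eta,\ \frac{8\gamma n}{S\beta}\Big\}\Big\rceil,\qquad
T=\Big\lceil\frac{16\Delta}{\gamma\epsilon^2}\Big\rceil .
\end{equation}
If $t$ is uniform on $\{0,\dots,T-1\}$ and independent of the run, then
\[
\E\Norm{\nabla\Phi_\gamma(\bx^t)}^2\le\frac1{\gamma^2}\E\|\bx^t-(\bx^t)^\dagger\|^2\le\epsilon^2 .
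\]
The total number of iterations is
\[
TK=O\Big(\frac{nC_f^2C_g^2}{S\epsilon^4}+\frac{C_f^2\sigma_1^2}{B\epsilon^4}+\frac{nC_f^2\sigma_2^2}{BS\epsilon^4}+\frac{n\sigma_0^2}{BS\epsilon^6}\Big).
\]
\end{theorem}

\textbf{Remark.} See Appendix~\ref{app:ncvx} for the proof. Here $\eta,\beta=O(\epsilon^2)$, $\alpha=O(B\epsilon^2)$ and $K=O\big(\frac n{BS\epsilon^4}\vee\frac1\eta\vee\frac n{S\beta}\big)$. This is Theorem 4.5 of \citet{zhou2025}, whose proof also gives the guarantee at a uniformly drawn stage. The dominated term in $\delta^2$ is again absent.

\section{Conclusion}

The convergence of STACO1 and STACO2 follows from two separate facts. Each dual coordinate accumulates residuals inside a bounded interval, and each primal block performs stochastic subgradient descent. Adding the two resulting bounds proves the convex theorem. The same sum proves the non-convex theorem, because the proximal term pays for the two uses of weak convexity.

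\appendix

\section{Proof}

\subsection{Preliminary Lemmas}

Consider one stage with a fixed starting point, under Assumptions~\ref{asm:lip} and~\ref{asm:var}. The stage performs steps $0,\dots,K-1$. We let it perform step $K$ as well, which does not change its output. All sums over $k$ run from $1$ to $K$. Write
\[
p=\frac Sn,\qquad g_k^{(i)}=g_i(\bx_k^{(i)}),\qquad \bar g^{(i)}=\frac1K\sum_kg_k^{(i)} .
\]
The first lemma treats one dual coordinate, the second treats one primal block, and the third adds them up.

\begin{lem}[Dual Bound]\label{lem:dual}
For every $i\in[n]$ and $a\in\R$,
\[
\E f_i(\bar g^{(i)})-f_i(a)\le\frac1K\sum_k\E\big[v_k^{(i)}(g_k^{(i)}-a)\big]+\frac{3D_i^2}{2\alpha pK}+\frac{\alpha\sigma_0^2}B .
\]
\end{lem}

\begin{lem}[Primal Bound]\label{lem:primal}
Let $\mathcal A$ be closed and convex, let $a_0,a\in\mathcal A$ be fixed, and let $\lambda>0$ and $\mu\ge0$ satisfy $\lambda\mu\le1$. Suppose that for $k\ge0$,
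\[
a_{k+1}=\Pi_{\mathcal A}[a_k-\lambda J_kV_k],\qquad V_k=H_k+\mu(a_k-a_0),
\]
where $\E\Norm{H_k}^2\le M^2$, and $J_k\in\{0,1\}$ has mean $\pi>0$ and is independent of $(a_k,H_k)$. Then
\[
\frac1K\sum_k\E\inner{V_k}{a_k-a}\le\frac{\Norm{a-a_0}^2}{\lambda\pi K}+3\lambda M^2 .
\]
\end{lem}

\begin{lem}[Descent Lemma]\label{lem:descent}
Let every $g_i$ be $\rho$-weakly convex with $\rho\ge0$. Suppose that $\mu\ge2C_f\rho$ and $\eta\mu,\beta\mu\le1$. Then for every fixed $\bx=(\bu,\bs)\in\cU\times\cS$,
\[
\E F(\bar\bx)\le F(\bx)+\frac\mu2\|\bx-\bx_0\|^2+\frac{\Norm{\bu-\bu_0}^2}{\eta K}+\frac{\Norm{\bs-\bs_0}^2}{\beta SK}+\mathcal E,
\]
where
\[
\mathcal E=3\eta M_1^2+3\beta M_2^2+\frac{\alpha\sigma_0^2}B+\frac{3D^2}{2\alpha SK}.
\]
With the step sizes \eqref{eq:steps} and $K\ge3D^2\sigma_0^2/(2BS\tau^2)$, each of these four terms is at most $\tau$, so $\mathcal E\le4\tau$.
\end{lem}

\subsubsection{Proof of Lemma~\ref{lem:dual}}

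\begin{proof}
We drop the index $i$, except in $D_i$. Define the noise, the dual increment, the slack and the residual by
\[
\xi_k=\hat g_k-g_k,\qquad d_k=\frac{v_k-y_k}\alpha,\qquad z_k=\hat g_k-d_k,\qquad r_k=g_k-z_k=d_k-\xi_k .
\]
Given the past, $\xi_k$ has mean zero and variance at most $\sigma_0^2/B$. Since $d_k$ is bounded, $r_k$ is square integrable. The indicator $I_k$ of the event $i\in\cI_k$ has mean $p$ and is independent of the past and the mini-batches. By \eqref{eq:y}, $y_{k+1}=y_k+\alpha I_kd_k$.

\emph{Step 1: Reduction to the residuals.}
The optimality condition of \eqref{eq:v} is $z_k\in\partial f^*(v_k)$, that is, $v_k\in\partial f(z_k)$. Let $w\in\cY_i$ be the right derivative of $f$ at $\bar g$. The subgradient inequalities at $\bar g$ and at $z_k$ give
\[
f(\bar g)-f(a)\le w(\bar g-z_k)+v_k(z_k-a).
\]
Substituting $z_k=g_k-r_k$ and averaging over $k$, we get
\begin{equation}\label{eq:reduce}
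f(\bar g)-f(a)\le\frac1K\sum_kv_k(g_k-a)+\frac1K\sum_k(w-v_k)r_k .
\end{equation}

\emph{Step 2: Summing the residuals.}
Put $q_k=(y_k-y_1)/(\alpha p)$, so that $q_1=0$ and $q_{k+1}-q_k=I_kd_k/p$. Then
\[
\sum_kr_k=q_{K+1}+m,\qquad\text{where}\quad m=\sum_k\Big[\Big(1-\frac{I_k}p\Big)r_k-\frac{I_k}p\,\xi_k\Big].
\]
The terms of $m$ are martingale differences, and $1-I_k/p$ and $I_k/p$ both have second moment at most $1/p$. Hence $\E m^2\le\frac2p\sum_k\E(r_k^2+\xi_k^2)$. On every sample path $|w-y_1|\le D_i$, so Young's inequality gives
\[
(w-y_1)(q_{K+1}+m)\le\frac{D_i^2}{2\alpha p}+\frac{\alpha p}2q_{K+1}^2+\frac{D_i^2}{\alpha p}+\frac{\alpha p}4m^2 .
\]
Taking expectations,
\begin{equation}\label{eq:upper}
\E\sum_k(w-y_1)r_k\le\frac{3D_i^2}{2\alpha p}+\frac{\alpha p}2\E q_{K+1}^2+\frac\alpha2\sum_k\E(r_k^2+\xi_k^2).
\end{equation}

\emph{Step 3: A matching identity.}
Expanding the square and using $\E[q_k\xi_k]=0$ gives $\E[q_{k+1}^2-q_k^2]=\E[2q_kr_k+d_k^2/p]$. Since $v_k-y_1=\alpha pq_k+\alpha d_k$, it follows that
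\[
\E[(v_k-y_1)r_k]=\frac{\alpha p}2\E[q_{k+1}^2-q_k^2]+\frac\alpha2\E[2d_kr_k-d_k^2].
\]
Now $2d_kr_k-d_k^2=r_k^2-\xi_k^2$, because $d_k=r_k+\xi_k$. Summing over $k$,
\begin{equation}\label{eq:identity}
\E\sum_k(v_k-y_1)r_k=\frac{\alpha p}2\E q_{K+1}^2+\frac\alpha2\sum_k\E(r_k^2-\xi_k^2).
\end{equation}
Subtract \eqref{eq:identity} from \eqref{eq:upper}. The terms in $q_{K+1}^2$ and $r_k^2$ cancel, leaving
\[
\E\sum_k(w-v_k)r_k\le\frac{3D_i^2}{2\alpha p}+\frac{\alpha K\sigma_0^2}B .
\]
Together with \eqref{eq:reduce}, this proves the lemma.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:primal}}

\begin{proof}
Let $b_k=\mu(a_k-a_0)$ and $\theta_k=\lambda\mu J_k\in[0,1]$. The projection is non-expansive and fixes $a_0$, so
\[
\Norm{b_{k+1}}^2\le\Norm{(1-\theta_k)b_k-\theta_kH_k}^2\le(1-\theta_k)\Norm{b_k}^2+\theta_k\Norm{H_k}^2 .
\]
Since $b_0=0$ and $\theta_k$ is independent of $(b_k,H_k)$, induction gives $\E\Norm{b_k}^2\le M^2$. Hence $\E\Norm{V_k}^2\le4M^2$, and non-expansiveness yields
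\[
2\lambda\pi\,\E\inner{V_k}{a_k-a}\le\E\Norm{a_k-a}^2-\E\Norm{a_{k+1}-a}^2+4\lambda^2\pi M^2 .
\]
Sum this over $k=1,\dots,K$. As $V_0=H_0$, the initial term satisfies $\E\Norm{a_1-a}^2\le2\Norm{a_0-a}^2+2\lambda^2\pi M^2$. Dividing by $2\lambda\pi K$ gives the claim.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Fix $i$ and put $e_k=\Norm{\bx_k^{(i)}-\bx^{(i)}}^2$. Let $G_k^{(i)}\in\partial g_i(\bx_k^{(i)})$ be the mean of $(\hat G_{k,1}^{(i)},\hat G_{k,2}^{(i)})$ given the past. Jensen's inequality for the convex function $g_i+\frac\rho2\Norm{\cdot-\bx^{(i)}}^2$ and the subgradient inequality give
\[
g_i(\bar\bx^{(i)})\le\bar g^{(i)}+\frac\rho{2K}\sum_ke_k,\qquad
g_k^{(i)}-g_i(\bx^{(i)})\le\inner{G_k^{(i)}}{\bx_k^{(i)}-\bx^{(i)}}+\frac\rho2e_k .
\]
Insert these into the two sides of Lemma~\ref{lem:dual}, with $a=g_i(\bx^{(i)})$. Since $f_i$ is non-decreasing and $C_f$-Lipschitz and $0\le v_k^{(i)}\le C_f$, each insertion costs at most $\frac{C_f\rho}{2K}\sum_ke_k$. The proximal term pays for both, because
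\[
C_f\rho\,e_k\le\frac\mu2\Big(e_k+\Norm{\bx_k^{(i)}-\bx_0^{(i)}}^2\Big)
=\mu\inner{\bx_k^{(i)}-\bx_0^{(i)}}{\bx_k^{(i)}-\bx^{(i)}}+\frac\mu2\Norm{\bx^{(i)}-\bx_0^{(i)}}^2 .
\]
Averaging over $i$, we obtain
\begin{align}
\E F(\bar\bx)-F(\bx)\le{}&\frac1{nK}\sum_{i,k}\E\big\langle v_k^{(i)}G_k^{(i)}+\mu(\bx_k^{(i)}-\bx_0^{(i)}),\ \bx_k^{(i)}-\bx^{(i)}\big\rangle\nonumber\\
&+\frac\mu2\|\bx-\bx_0\|^2+\frac{3D^2}{2\alpha SK}+\frac{\alpha\sigma_0^2}B .\label{eq:linear}
\end{align}
Split each inner product into its $\bu$ part and its $s^{(i)}$ part. The updates \eqref{eq:u} and \eqref{eq:s} have the form required by Lemma~\ref{lem:primal}, with
\[
\begin{array}{c|ccccc}
a_k & H_k & J_k & \pi & \lambda & M\\ \hline
\rule{0pt}{3ex}\bu_k & \frac1S\sum_{i\in\cI_k}v_k^{(i)}\hat G_{k,1}^{(i)} & 1 & 1 & \eta & M_1\\[3pt]
s_k^{(i)} & v_k^{(i)}\hat G_{k,2}^{(i)} & \mathbf 1\{i\in\cI_k\} & p & \beta & M_2
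\end{array}
\]
The bounds $\E\Norm{H_k}^2\le M^2$ follow from $|v_k^{(i)}|\le C_f$, from $\E\Norm{\hat G_{k,j}^{(i)}}^2\le C_g^2+\sigma_j^2/B$, and from convexity of $\Norm{\cdot}^2$. Given the past and $(\cB_k^{(i)})_i$, the two choices of $H_k$ have means $\frac1n\sum_iv_k^{(i)}G_{k,1}^{(i)}$ and $v_k^{(i)}G_{k,2}^{(i)}$, which are the quantities in \eqref{eq:linear}. So the double sum in \eqref{eq:linear}, with its factor $1/(nK)$, is at most
\[
\frac{\Norm{\bu-\bu_0}^2}{\eta K}+3\eta M_1^2+\frac1n\sum_{i=1}^n\Big(\frac{(s^{(i)}-s_0^{(i)})^2}{\beta pK}+3\beta M_2^2\Big).
\]
Since $np=S$, the lemma follows.
\end{proof}

\textbf{Remark.} The same argument covers the extra scalar in the TPAUC objective $s'+\frac1n\sum_i[(g_i(\bx^{(i)})-s')/\theta_0]_+$, where $\theta_0\in(0,1)$. Take $f_i=[\cdot]_+$, and let the constants refer to the inner functions $(g_i-s')/\theta_0$. Zhou et al.\ update $s'_{k+1}=s'_k-\beta'H_k$ with $H_k=1-\frac1{\theta_0S}\sum_{i\in\cI_k}v_k^{(i)}$. As $s'$ enters the inner functions affinely, it adds nothing to $e_k$, and \eqref{eq:linear} gains only the term $\frac1K\sum_k\E[H_k(s'_k-s')]$. Since $|H_k|\le1/\theta_0$, Lemma~\ref{lem:primal} with $\pi=1$ and $\mu=0$ bounds this term by $(s'-s'_0)^2/(\beta'K)+3\beta'/\theta_0^2$. Lemma~\ref{lem:descent} thus holds with these two terms added.

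\subsection{Convex Case}\label{app:cvx}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Apply Lemma~\ref{lem:descent} with $\rho=\mu=0$, $K=T$ and $\bx=\bx^*$. Since $108/\epsilon^2=3/\tau^2$, condition \eqref{eq:T} gives $\mathcal E\le4\tau$ and
\[
\E F(\bar\bx)-F(\bx^*)\le\frac{3M_1^2\Norm{\bu^*-\bu_0}^2}{\tau T}+\frac{3M_2^2\Norm{\bs^*-\bs_0}^2}{\tau ST}+4\tau\le6\tau=\epsilon .
\]
The complexity follows by substituting $M_1^2$ and $M_2^2$ into \eqref{eq:T} and using $n/S\ge1$.
\end{proof}

\subsection{Non-convex Case}\label{app:ncvx}

\begin{proof}[Proof of Theorem~\ref{thm:ncvx}]
The function $f_i\circ g_i+\frac{C_f\rho}2\Norm{\cdot}^2$ is the supremum of the functions $yg_i+\frac{C_f\rho}2\Norm{\cdot}^2-f_i^*(y)$ over $y\in\operatorname{dom}f_i^*\subset[0,C_f]$, and each of these is convex. Averaging over $i$ shows that $F+\frac{C_f\rho}2\|\cdot\|^2$ is convex. Since $1/\gamma-C_f\rho\ge1/(2\gamma)$, the objective in \eqref{eq:moreau} is $\frac1{2\gamma}$-strongly convex with respect to $\|\cdot\|$. Put $R_t=\|\bx^t-(\bx^t)^\dagger\|$. Comparing the values of this objective at its minimizer $(\bx^t)^\dagger$ and at $\bx^t$ gives
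\[
F\big((\bx^t)^\dagger\big)+\frac{R_t^2}{2\gamma}\le F(\bx^t)-\frac{R_t^2}{4\gamma}.
\]
Let $\E_t$ denote expectation given the history at the start of stage $t$, which determines $(\bx^t)^\dagger$. Apply Lemma~\ref{lem:descent} to this stage with $\mu=1/\gamma$ and $\bx=(\bx^t)^\dagger$. By \eqref{eq:K}, we have $\eta K\ge8\gamma$, $\beta SK\ge8\gamma n$ and $\mathcal E\le4\tau$. Therefore
\[
\E_tF(\bx^{t+1})\le F\big((\bx^t)^\dagger\big)+\frac{R_t^2}{2\gamma}+\frac{R_t^2}{8\gamma}+4\tau\le F(\bx^t)-\frac{R_t^2}{8\gamma}+4\tau .
\]
Taking expectations and summing over $t$,
\[
\frac1T\sum_{t=0}^{T-1}\frac{\E R_t^2}{\gamma^2}\le\frac{8\Delta}{\gamma T}+\frac{32\tau}\gamma\le\epsilon^2 .
\]
With \eqref{eq:grad}, this is the stationarity claim. Finally, for $\epsilon\le C_fC_g$ both minima in \eqref{eq:steps} equal their first entry, so
\[
K=O\Big(\frac{M_1^2}{\epsilon^2}+\frac{nM_2^2}{S\epsilon^2}+\frac{D^2\sigma_0^2}{\gamma^2BS\epsilon^4}\Big).
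\]
Multiplying by $T=O(\epsilon^{-2})$ gives the stated number of iterations.
\end{proof}

\end{document}
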